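# A SHORT PROOF OF MOORE'S THEOREMS ON THE RECONSTRUCTION OF *m, n*-PATTERNS

Claude

*Autonomous unpublished manuscript*

A coloring of the unit interval with $m$ available colors and at most $n$ cells is to be reconstructed from its colors, observed without error, at $r$ points. The loss is the measure of the wrongly colored set, for an arbitrary finite Borel measure. Moore (1974) showed that, for a given prior, random sample points have no advantage over suitable fixed ones, and that, for fixed sample points, the rules which are Bayesian in the wide sense form a complete class. These theorems, and his results on Bayesian and minimax rules, are proved here from a monotone subsequence argument and one separation of convex sets. Neither Wald's theory nor a topology on the set of rules is used. A supplement shows that, for fixed sample points, the Bayesian rules in the strict sense already form a complete class.

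*AMS subject classifications.* Primary 62C07, 62C10; secondary 62C20.

*Key words and phrases.* Pattern, reconstruction rule, Bayes, minimax, complete class.

## 1. Introduction and summary

Switzer (1967) considered the recovery of a colored region from its colors at finitely many points. Moore (1974) treated a version of this question on the unit interval as a decision problem, and reached two main conclusions. For a given prior, random sample points can be replaced by fixed ones without increasing the Bayes risk (his Theorem 3.1). For fixed sample points, the rules which are Bayesian in the wide sense form a complete class (his Theorem 4.4). For fixed sample points he also showed that Bayesian and minimax rules exist, and that minimax rules are Bayesian in the wide sense (his Theorems 4.1–4.3).

Moore proves that the patterns form a compact space by following the end points of the cells and repairing the limit where cells collapse. He then uses Prohorov's theorem to show that the set of rules is closed, and appeals to four theorems of Wald (1950). We know of no later proof for this model. The usual textbook route to such a complete class also requires a compact topology on the rules; see Ferguson (1967) and the survey in Duanmu and Roy (2021, Section 3).

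The proof given here covers all five theorems in their original generality and rests on two observations. First, a pattern is determined by $n$ colors and $n-1$ initial segments of $[0,1]$. Initial segments are totally ordered by inclusion, so compactness follows from the existence of monotone subsequences, and collapsing cells need no attention. Second, an observation without error divides the patterns into finitely many classes, and a rule can be constructed on each class separately. On one class it is a single probability measure, which a separating hyperplane supplies directly. Apart from basic integration theory, only the Hahn–Banach and Riesz theorems are used.

The tools are classical. The compactness statement is a special case of the selection theorem of Helly (1912), whose extension to ordered sets is studied by Fuchino and Plewik (1999). The averaging over sample points is Moore's. Separation as a proof of minimax theorems goes back to Ville (1938), and the device of subtracting the risk of a given rule to Wald (1950). The first assertion of Proposition 4.2 is the form taken here by a general characterization of risk functions in Le Cam (1986, Chapter 2). None of these results is assumed; the contribution is the short direct route through them.

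Section 2 establishes compactness. Section 3 gives Moore's Theorems 3.1 and 4.1, and Section 4 gives his Theorems 4.2–4.4. Section 5, which is not needed for these, shows with one further cited theorem that the words "in the wide sense" can be removed. Routine measurability facts are checked in the Appendix.

## 2. *m, n*-Patterns

Fix integers $m\ge2$ and $n\ge1$, and a set $K$ of $m$ colors. An *$m,n$-pattern* is a function $a:[0,1]\to K$ with at most $n$ maximal intervals of constancy, called *cells*. A cell may be a single point. Let $A$ be the set of these patterns. Fix a finite Borel measure $W$ on $[0,1]$, possibly with atoms. The loss
$$\ell(a,b)=W\{x:a(x)\ne b(x)\}$$
is a bounded pseudometric on $A$.

An *initial segment* is a set $[0,t)$ or $[0,t]$ with $0\le t\le1$. Given $w=(w_0,\dots,w_{n-1})\in K^n$ and initial segments $I_1,\dots,I_{n-1}$, put
$$a(x)=w_{s(x)},\qquad s(x)=\#\{i:x\notin I_i\}.\tag{2.1}$$
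Since $s$ is nondecreasing and takes at most $n$ values, $a$ is a pattern. Every pattern has this form: let $w$ begin with the colors of its cells, from left to right, and let $I_i$ be the union of its first $i$ cells (all of them if there are fewer than $i$).

**PROPOSITION 2.1.** *The space $(A,\ell)$ is compact.*

PROOF. Write each term of a sequence $a_\nu$ in the form (2.1). Since $K^n$ is finite, we may pass to a subsequence on which $w$ is constant. Every sequence in a totally ordered set has a monotone subsequence, so we may also suppose that, for each $i$, the segments $I_i^\nu$ are monotone in $\nu$. Let $I_i$ be their union if they increase and their intersection if they decrease. This is an initial segment, so $w,I_1,\dots,I_{n-1}$ define a pattern $a$. For each $x$ we have $a_\nu(x)=a(x)$ for all large $\nu$. Bounded convergence gives $\ell(a_\nu,a)\to0$. ∎

The *list* of a pattern records the number of its cells and, for each cell in order, its color, its end points and which of these it contains. Let $\gamma$ be the $\sigma$-algebra on $A$ generated by the list, and let $\phi$ be the Borel $\sigma$-algebra of $(A,\ell)$. The Appendix shows that these are Moore's $\sigma$-algebras, and proves the following.

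**PROPOSITION 2.2.** *The map $(a,x)\mapsto a(x)$ is measurable for the product of $\gamma$ with the Borel sets of $[0,1]$. Moreover $\phi\subset\gamma$, and $\ell$ is $\phi\times\phi$-measurable.*

## 3. Bayesian reconstruction rules

Let $r\ge1$ and $U=[0,1]^r$. If the sample points are $y\in U$ and the pattern is $a$, one observes $y$ and $a(y)=(a(y_1),\dots,a(y_r))\in K^r$.

**DEFINITION.** A *reconstruction rule* $\delta$ is a family of probability measures $G_{y,c}$ on $(A,\phi)$, indexed by $y\in U$ and $c\in K^r$, such that $G_{y,c}(C)$ is Borel in $y$ for each $c$ and each $C\in\phi$. A *prior* is a probability measure $\lambda$ on $(A,\gamma)$.

The risks at fixed sample points are
$$R_y(a,\delta)=\int\ell(a,b)\,dG_{y,a(y)}(b),\qquad R_y(\lambda,\delta)=\int R_y(a,\delta)\,d\lambda(a).$$
If $y$ is drawn from a distribution $F$ on $U$, the risk relative to $\lambda$ is
$$R_F(\lambda,\delta)=\int R_y(\lambda,\delta)\,dF(y).$$
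By Proposition 2.2 and Fubini's theorem, these integrals are defined and their order is immaterial. A rule is *Bayesian relative to $\lambda$*, for the given $y$ or $F$, if it minimizes the corresponding risk.

For a prior $\lambda$, put
$$g_{y,c}(b)=\int_{\{a:\,a(y)=c\}}\ell(a,b)\,d\lambda(a),\qquad \rho_y(\lambda)=\sum_{c\in K^r}\min_{b\in A}g_{y,c}(b).\tag{3.1}$$
The minima exist by Proposition 2.1, because $|g_{y,c}(b)-g_{y,c}(b')|\le\ell(b,b')$.

**THEOREM 3.1.** *Let $\lambda$ be any prior.*

(a) *For each fixed $y\in U$ there is a nonrandomized Bayesian rule relative to $\lambda$, and its risk is $\rho_y(\lambda)$.*

(b) *For each distribution $F$ on $U$ there is a point $\bar y\in U$ such that $\rho_{\bar y}(\lambda)\le R_F(\lambda,\delta)$ for every rule $\delta$.*

PROOF. For every rule,
$$R_y(\lambda,\delta)=\sum_c\int g_{y,c}\,dG_{y,c}\ge\rho_y(\lambda).$$
Equality holds for the rule which answers the colors $c$ with a fixed minimizer of $g_{y,c}$. This proves (a).

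The minima in (3.1) equal the infima over a countable dense subset of $A$, so $\rho_y(\lambda)$ is a bounded Borel function of $y$. Choose $\bar y$ where this function does not exceed its mean under $F$. Then, for every $\delta$,
$$\rho_{\bar y}(\lambda)\le\int\rho_y(\lambda)\,dF(y)\le R_F(\lambda,\delta).\qquad∎$$

Part (a) contains Moore's Theorem 4.1. Part (b) is his Theorem 3.1, without the assumption that a Bayesian rule for $F$ exists.

## 4. A complete class of reconstruction rules

From now on $y$ is fixed and omitted from the notation. A rule is then just a finite family $(G_c)_{c\in K^r}$ of probability measures on $(A,\phi)$. The sets $A_c=\{a:a(y)=c\}$ partition $A$, and the risk on $A_c$ depends only on $G_c$.

**DEFINITION.** A rule $\delta$ is *Bayesian in the wide sense* if $\inf_\lambda[R(\lambda,\delta)-\rho(\lambda)]=0$. It is *minimax* if it minimizes $\sup_aR(a,\delta)$. A class of rules is *complete* if, for each rule outside it, some member has a risk which is nowhere larger and somewhere smaller.

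Two standard theorems will be used.

- *Hahn–Banach* (Rudin (1991), Theorem 3.4). If $H$ and $P$ are disjoint nonempty convex sets in a real normed space and $P$ is open, some continuous linear functional $\Lambda$ satisfies $\Lambda h<\Lambda p$ for all $h\in H$ and $p\in P$.
- *Riesz* (Rudin (1987), Theorem 2.14). A positive linear functional on the continuous functions on a compact metric space is integration against a finite Borel measure.

**PROPOSITION 4.1.** *Let $H$ be a nonempty convex set of continuous real functions on $(A,\ell)$, none of which is everywhere positive. Then some probability measure $G$ on $(A,\phi)$ satisfies $\int h\,dG\le0$ for all $h\in H$.*

PROOF. Identifying patterns at distance zero changes neither the continuous functions nor the Borel measures, so $A$ may be treated as a compact metric space. The everywhere positive functions form a convex set $P$, open in the supremum norm and disjoint from $H$. Take $\Lambda$ with $\Lambda h<\Lambda p$ for all $h\in H$ and $p\in P$. Replace $p$ by $tp$. Letting $t\to\infty$ gives $\Lambda p\ge0$, and letting $t\downarrow0$ gives $\Lambda h\le0$. Thus $\Lambda$ is nonzero and, by continuity, positive. Normalize the measure which represents it. ∎

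**PROPOSITION 4.2.** *Let $f$ be a bounded real function on $A$, and put*
$$v=\sup_\lambda\Big[\rho(\lambda)-\int f\,d\lambda\Big],$$
*the supremum being over priors with finite support. Some rule $\delta$ satisfies*
$$R(a,\delta)\le f(a)+v\qquad\text{for all }a\in A,\tag{4.1}$$
*and every rule which does so is Bayesian in the wide sense.*

PROOF. The number $v$ is finite because $f$ and $\ell$ are bounded. Fix $c$ with $A_c$ nonempty. For each prior $\lambda$ supported by a finite subset of $A_c$, put
$$h_\lambda(b)=\int[\ell(a,b)-f(a)-v]\,d\lambda(a).$$
These functions are continuous and form a convex set. For such $\lambda$ only the term $c$ contributes to (3.1), so
$$\min_bh_\lambda(b)=\rho(\lambda)-\int f\,d\lambda-v\le0.$$
Proposition 4.1 gives a probability measure $G_c$ with $\int h_\lambda\,dG_c\le0$ for all these $\lambda$. When $\lambda$ is the unit mass at $a\in A_c$, this reads
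$$\int\ell(a,b)\,dG_c(b)\le f(a)+v.$$
Choose $G_c$ arbitrarily when $A_c$ is empty. The rule $(G_c)$ then satisfies (4.1).

If $\delta$ satisfies (4.1), then for every prior with finite support
$$0\le R(\lambda,\delta)-\rho(\lambda)\le v-\Big[\rho(\lambda)-\int f\,d\lambda\Big].$$
The right side has infimum zero by the definition of $v$. ∎

**THEOREM 4.1.** *For any fixed sample points:*

(a) *a minimax rule exists;*

(b) *every minimax rule is Bayesian in the wide sense;*

(c) *the rules which are Bayesian in the wide sense form a complete class.*

PROOF. Apply Proposition 4.2 with $f=0$. Every rule $\delta$ satisfies $\sup_aR(a,\delta)\ge R(\lambda,\delta)\ge\rho(\lambda)$ for all $\lambda$, hence $\sup_aR(a,\delta)\ge v$. The minimax rules are therefore exactly those satisfying (4.1). This proves (a) and (b).

Now let $\delta_0$ be a rule which is not Bayesian in the wide sense, and take $f=R(\cdot,\delta_0)$. Then
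$$v=-\inf_\lambda[R(\lambda,\delta_0)-\rho(\lambda)]<0,$$
since the infimum is positive even when taken over all priors. Proposition 4.2 gives a rule $\delta$, Bayesian in the wide sense, with $R(a,\delta)\le R(a,\delta_0)+v<R(a,\delta_0)$ for every $a$. This proves (c). ∎

Parts (a), (b) and (c) are Moore's Theorems 4.2, 4.3 and 4.4.

## 5. Bayesian rules in the strict sense

Moore shows by an example that the last of Wald's assumptions can fail in this model, and his complete class is stated only in the wide sense. The strict sense can nevertheless be reached. The passage from one to the other is known for continuous risks on a compact parameter space (Wald (1950); Duanmu and Roy (2021)). Here continuity is obtained by adding atoms at the sample points.

We use the following extension theorem (Ershov (1974); Lubin (1974)). If $E$ is a Borel subset of a Euclidean space, every probability measure on a countably generated $\sigma$-algebra of Borel subsets of $E$ extends to all the Borel subsets of $E$. As noted in the Appendix, $(A,\gamma)$ is isomorphic to such a set $E$.

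**THEOREM 5.1.** *For any fixed sample points, every rule which is Bayesian in the wide sense is Bayesian relative to some prior. Hence the Bayesian rules form a complete class, and every minimax rule is Bayesian.*

PROOF. Add to $W$ a unit mass at each sample point, and let $\ell'$ and $\phi'$ be the resulting pseudometric and Borel $\sigma$-algebra. Rules and risks remain those defined from $W$. Since $W$ was arbitrary, Propositions 2.1, 2.2 and 4.1 apply to $\ell'$. In particular, $\phi'$ is countably generated and contained in $\gamma$.

If $\ell'(a,a')<1$, then $a(y)=a'(y)$, and so
$$|R(a,\delta)-R(a',\delta)|\le\ell(a,a')\le\ell'(a,a').$$
Thus every risk function is continuous on the compact space $(A,\ell')$.

Let $\delta_0$ be Bayesian in the wide sense. As $\delta$ varies, the functions $R(\cdot,\delta_0)-R(\cdot,\delta)$ form a convex set, because rules can be mixed. None is everywhere positive. Otherwise it would have a minimum $\varepsilon>0$, which would give $R(\lambda,\delta_0)-\rho(\lambda)\ge\varepsilon$ for every prior. Proposition 4.1 therefore yields a probability measure $\lambda$ on $\phi'$ with $R(\lambda,\delta_0)\le R(\lambda,\delta)$ for all $\delta$. Any extension of $\lambda$ to $\gamma$ is the required prior. The remaining assertions follow from Theorem 4.1. ∎

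## 6. Appendix

*The $\sigma$-algebras.* Number the colors and fill each list with zeros to a common length. The possible lists form a finite union of sets given by linear equalities and inequalities. Thus $(A,\gamma)$ is isomorphic to a Borel subset of a Euclidean space.

Moore represents a pattern by vectors in $\mathbb R^{4n}$, obtained by padding its cells to $n$ entries. He calls a set of patterns measurable when the vectors representing its members form a Borel set. Deleting the padding makes the list a Borel function of the vector. Padding at the right end makes one representing vector a Borel function of the list. His $\sigma$-algebra is therefore $\gamma$. He defines $\phi$ as generated by the open balls, which agrees with our definition because $(A,\ell)$ is compact, hence separable.

PROOF OF PROPOSITION 2.2. We have $a(x)=k$ exactly when, for some $i\le n$, the pattern has an $i$th cell, this cell has color $k$, and it contains $x$. These conditions involve only finitely many comparisons of $x$ and the entries of the list, which proves the first assertion. By Fubini's theorem $\ell(\cdot,b)$ is then $\gamma$-measurable for every $b$. So $\gamma$ contains the open balls, and $\phi\subset\gamma$. Finally, $\ell$ is continuous on $A\times A$, whose Borel $\sigma$-algebra is $\phi\times\phi$ by separability. ∎
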